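\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref,color}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{\textbf{Condition-Number-Free Convergence of Hamiltonian Monte Carlo with a Constant Step-Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
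We consider ideal \emph{Hamiltonian Monte Carlo} (HMC) with the same step-size (integration time) $T$ in every step. For a strongly logconcave target with condition number $\kappa$, Chen and Vempala proved the tight bound $O(\kappa)$ on its relaxation time. Hence $O(\kappa\log(1/\eps))$ steps reduce the $L_2$ distance to the target by a factor $\eps$. We show that the same chain needs only $O(\eps^{-4})$ steps, whatever the condition number and the dimension. This holds for every target and every starting distribution, for $99\%$ of the step-sizes in an explicit interval. A matching lower bound shows that the optimal number of steps with a constant step-size is $\Theta(\min\{\eps^{-4},\kappa\log(1/\eps)\})$. We also prove that, for a typical $T$ of any scale, $N$ steps of HMC reproduce Langevin dynamics at time $NT^2/2$ up to an $L_2$ error of $O(N^{-1/4})$, uniformly over logconcave targets.
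\end{abstract}

\section{Introduction}

Given a convex function $f:\R^d\to\R$, the logconcave sampling problem asks for a random point from the distribution $\rho$ with density proportional to $e^{-f}$. \textit{Hamiltonian Monte Carlo} (HMC) \cite{DKPR87} is a standard method for it, whose appeal is that a single step can travel a long way. For the original form of the method, in which all steps have the same duration, the known convergence rates require the steps to be short. The number of steps is then linear in the condition number of $f$ \cite{CV19}. The obstacle to long steps is resonance: a trajectory may return to its starting point just as the step ends. In this paper we determine how much resonance costs.

HMC attaches a velocity $v$ to the position $x$ and follows the flow of the Hamiltonian $H(x,v)=f(x)+\frac12\norm{v}^2$, namely
\begin{equation}\label{eq:ODE}
 x'(t)=v(t),\qquad v'(t)=-\grad f(x(t)).
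\end{equation}
The flow conserves $H$ and volume, so it preserves the distribution $\rho\otimes N(0,I)$. As in \cite{CV19}, we call the duration $T$ of a step the \emph{step-size}.

\bigskip
\noindent\textbf{Ideal HMC with a constant step-size}

\medskip
Input: $f$, a starting distribution $\nu$, a step-size $T$, a number of steps $N$.
\begin{enumerate}
 \item Draw $x^{(0)}$ from $\nu$.
 \item For $k=1,\dots,N$:
 \begin{enumerate}
  \item Draw a fresh velocity $v\sim N(0,I)$;
  \item Solve \eqref{eq:ODE} from $(x^{(k-1)},v)$ and put $x^{(k)}=x(T)$.
 \end{enumerate}
 \item Return $x^{(N)}$.
\end{enumerate}

The word \emph{ideal} means that the ODE is solved exactly. We measure the cost by the number of steps $N$ and by the total integration time $NT$.

\subsection{Preliminaries}

We call $f$ \emph{admissible} if it is convex and differentiable, $\grad f$ is locally Lipschitz, and $\int e^{-f}<\infty$. Such an $f$ has compact sublevel sets, so solutions of \eqref{eq:ODE} exist for all time. The function $f$ is $\mu$-strongly convex if $f-\frac\mu2\norm{\cdot}^2$ is convex, and $L$-smooth if $\grad f$ is $L$-Lipschitz. A function with both properties is admissible, and its condition number is $\kappa=L/\mu$.

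Let $P_T$ be the transition kernel of ideal HMC. It acts on $L_2(\rho)$ as a self-adjoint contraction. For a distribution $\nu$ with $g=\dif\nu/\dif\rho-1\in L_2(\rho)$, we write $\chi^2(\nu)=\norm{g}^2$ for its squared $L_2$ distance to $\rho$. Then
\[
 \chi^2(\nu P_T^N)=\norm{P_T^Ng}^2
 \qquad\text{and}\qquad
 \TV(\nu,\rho)\le\tfrac12\sqrt{\chi^2(\nu)},
\]
where $\TV$ is the total variation distance. We say that $\nu$ is a \emph{warm start} if $\chi^2(\nu)=O(1)$, and that $N$ steps achieve \emph{relative error} $\eps$ if $\chi^2(\nu P_T^N)\le\eps^2\chi^2(\nu)$. If the norm of $P_T$ on mean-zero functions is $1-\gamma$, then its \emph{relaxation time} is $1/\gamma$.

Langevin dynamics is the diffusion $\dif X_t=-\grad f(X_t)\dif t+\sqrt2\,\dif B_t$. Its semigroup on $L_2(\rho)$ is $e^{-t\cL}$, where
\[
 \cL u=-\Delta u+\ip{\grad f}{\grad u}.
\]
Because the density of $\rho$ is positive and locally Lipschitz, $\cL$ is essentially self-adjoint on $C_c^\infty(\R^d)$ \cite{W85}. We use the same symbol for its closure, which has domain $D(\cL)$. The spectral gap $\lambda$ of $\cL$ is the largest constant such that $\ip{u}{\cL u}\ge\lambda\norm{u}^2$ for all mean-zero $u\in D(\cL)$. It is positive for every logconcave $\rho$ \cite{B99}, and $\lambda\ge\mu$ when $f$ is $\mu$-strongly convex \cite{BL76}.

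All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Related work}

The relaxation time of ideal HMC was bounded by $O(\kappa^2)$ in \cite{MS17} and by $O(\kappa^{1.5})$ in \cite{LSV18}. Chen and Vempala found its correct order.

\begin{thm}[{\cite[Theorems 3 and 4]{CV19}}]\label{thm:CV}
If $f$ is $\mu$-strongly convex and $L$-smooth and $T=1/(2\sqrt L)$, then $P_T$ has relaxation time $O(\kappa)$. For a Gaussian target in this class, the relaxation time is $\Omega(\kappa)$ whenever $T=O(1/\sqrt L)$.
\end{thm}

Thus $O(\kappa\log(1/\eps))$ steps achieve relative error $\eps$. Monmarch\'e \cite{M24} obtained the same rate in relative entropy under a log-Sobolev inequality. To our knowledge, no bound sublinear in $\kappa$ was known for this class with a constant step-size, even for constant accuracy from a warm start. Lee, Shen and Tian \cite{LST21} proved lower bounds for Metropolized HMC with fixed parameters, using a Gaussian target that resonates with those parameters.

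The usual remedy for resonance, going back to Mackenzie \cite{M89}, is to change the step-size at every step; see also \cite{BS17}. This gives acceleration for Gaussian targets \cite{WW22,J23,AGS22}. For logconcave targets, accelerated $L_2$ rates in continuous time were proved by Lu and Wang \cite{LW22} and by Eberle and L\"orler \cite{EL}. Mitra, Srinivasan, Wang and Wibisono proved a bound in relative entropy, of which the following is a special case.

\begin{thm}[{\cite[Theorem 1]{MSWW26}}]\label{thm:MSWW}
Let $f$ be $C^2$, $\mu$-strongly convex and $L$-smooth, and let $\nu$ have a positive density and a finite second moment. If every step uses a new independent step-size, uniform on $[0,2\sqrt{3/\mu}]$, then the relative entropy to $\rho$ after $N$ steps is at most $(17/18)^N$ times its initial value.
\end{thm}

Bou-Rabee \cite{B26} extended this approach to Metropolized HMC, for random step-sizes whose law satisfies a Fourier condition. These results concern the powers of the averaged kernel $\Exp P_T$, in which a resonance lasts for one step only. They do not control $P_T^N$, in which it lasts for the whole run. For leapfrog HMC with fixed parameters, \cite{DGKSV23} proves ergodicity for almost every discretization step under further assumptions on $f$; that result is qualitative.

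We borrow several tools. Solving $\cL u=g$ and bounding $\grad^2u$ by Bochner's formula is a basic step in hypocoercivity \cite{DMS15,CLW23,LW22}. The relation between $\cL$ and the square of the Hamiltonian generator is the second-order lift of \cite{EL}. The unitary operator of the dynamics is used in \cite{B26} to compare laws of the step-size. Section~\ref{sec:langevin} follows the usual scheme for proving product formulas through resolvents \cite{C68,IT01}. The new ingredient is Lemma~\ref{lem:resonance}, which controls $P_T^N$ for all $T$ and $N$ by a single measure on frequencies.

\subsection{Results}

Our main result removes the condition number from the number of steps, without changing the chain. The step-size is drawn once and is used in all $N$ steps.

\begin{thm}\label{thm:main}
Let $f$ be admissible, and let $T$ be uniform on a bounded interval $J\subset[0,\infty)$ of length at least $1/\sqrt\lambda$. Then for every starting distribution $\nu$ with $\chi^2(\nu)<\infty$ and every $N\ge1$,
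\[
 \Exp\,\chi^2(\nu P_T^N)\le\frac{9}{\sqrt{N+1}}\,\chi^2(\nu).
\]
If $f$ is $\mu$-strongly convex, one may take $J=[0,1/\sqrt\mu]$.
\end{thm}

By Markov's inequality, $99\%$ of the step-sizes in $J$ achieve relative error $\eps$ in $O(\eps^{-4})$ steps. For constant accuracy from a warm start, the number of steps drops from $O(\kappa)$ in Theorem~\ref{thm:CV} to $O(1)$. The total integration time drops from $O(\sqrt{\kappa/\mu})$ to $O(1/\sqrt\mu)$. This is consistent with the known lower bounds, because the exceptional step-sizes depend on $f$ and $\nu$.

The next theorem shows that the better of Theorems~\ref{thm:CV} and \ref{thm:main} is optimal, even if $T$ is tuned with full knowledge of $f$ and $\nu$. Put
\[
 N_*=\min\left\{\eps^{-4},\ \kappa\log(1/\eps)\right\}.
\]

\begin{thm}\label{thm:lower}
Let $\kappa=L/\mu\ge16$ and $0<\eps\le1/20$. In some dimension, there are a $\mu$-strongly convex and $L$-smooth quadratic $f$ and a distribution $\nu$ with $\chi^2(\nu)\le2$ such that the following holds for every $T>0$. If $\TV(\nu P_T^N,\rho)\le\eps$, and in particular if $N$ steps achieve relative error $\eps$, then
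\[
 N=\Omega(N_*)\qquad\text{and}\qquad NT=\Omega\left(\sqrt{N_*\log(1/\eps)/\mu}\right).
\]
\end{thm}

To match the bound on $NT$ as well, we need step-sizes between $1/\sqrt L$ and $1/\sqrt\mu$. The following theorem describes the chain at every scale.

\begin{thm}\label{thm:langevin}
There is an absolute constant $C$ with the following property. Let $f$ be admissible, let $\tau>0$, and let $T$ be uniform on $[\tau,2\tau]$. Then for every $g\in L_2(\rho)$ and $N\ge1$,
\[
 \Exp\norm{P_T^Ng-e^{-NT^2\cL/2}g}^2\le\frac{C}{\sqrt N}\norm{g}^2.
\]
Consequently, $\Exp\,\chi^2(\nu P_T^N)\le2\big(e^{-\lambda N\tau^2}+C/\sqrt N\big)\chi^2(\nu)$.
\end{thm}

The contraction bound of \cite{CV19} gives the rate $e^{-\Omega(\mu NT^2)}$ for $T\le1/(2\sqrt L)$. Theorem~\ref{thm:langevin} extends this rate to typical step-sizes of any length, and all resonances together cost an additive $O(1/\sqrt N)$. It also shows that HMC reproduces Langevin dynamics at a time of order $t$, to any fixed accuracy, in integration time $O(\sqrt t)$.

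\begin{cor}\label{cor:optimal}
Given $0<\mu\le L$ and $0<\eps\le1/20$, one can choose a number of steps $N$ and a random step-size $T$ with
\[
 N=O(N_*)\qquad\text{and}\qquad NT=O\left(\sqrt{N_*\log(1/\eps)/\mu}\right)
\]
such that the following holds. For every $\mu$-strongly convex and $L$-smooth $f$ and every $\nu$ with $\chi^2(\nu)<\infty$, ideal HMC achieves relative error $\eps$ in $N$ steps with probability at least $0.99$ over $T$.
\end{cor}

Theorem~\ref{thm:main} can also be iterated. Draw $k$ independent step-sizes from $J$, and use each for $\lfloor81\eps^{-4/k}\rfloor$ consecutive steps. Conditioning on the earlier draws shows that these $O(k\eps^{-4/k})$ steps reduce $\chi^2$ by a factor $\eps^2$ in expectation. For $k$ of order $\log(1/\eps)$ we recover the geometric convergence of randomized HMC in $\chi^2$. Our last theorem shows that this trade-off is optimal. It also shows that Theorem~\ref{thm:main} has no analogue for the relaxation time or for a start at a single point.

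\begin{thm}\label{thm:harmonic}
Let $d=\lfloor\sqrt\kappa\rfloor$ and $f(x)=\frac\mu2\sum_{j=1}^dj^2x_j^2$, which is $\mu$-strongly convex and $\kappa\mu$-smooth.
\begin{enumerate}
 \item Let $\kappa^{-1/4}\le\eps\le1/20$ and $1\le k\le\log(1/\eps)$. There is a start $\nu$ with $\chi^2(\nu)\le2$ from which every sequence of step-sizes taking at most $k$ distinct values needs $\Omega(k\eps^{-4/k})$ steps to reach total variation distance $\eps$.
 \item For every $T>0$, the relaxation time of $P_T$ is $\Omega(\kappa)$, and the chain started at the minimizer of $f$ needs $\Omega(\kappa)$ steps to reach total variation distance $1/2$.
\end{enumerate}
\end{thm}

The table lists the costs of relative error $\eps$, with $\ell=\log(1/\eps)$. Its last row is measured in relative entropy, and by Theorem~\ref{thm:lower} no constant step-size can match it as $\eps\to0$. All entries concern ideal HMC; we make no claim about the number of gradient evaluations of a discretization.

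\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
reference & step-size & \# steps & $\sqrt\mu\,\cdot$ integration time\\
\hline
\cite{MS17} & constant & $\kappa^2\ell$ & $\kappa\ell$\\
\cite{LSV18} & constant & $\kappa^{1.5}\ell$ & $\kappa^{0.75}\ell$\\
\cite{CV19} & constant & $\kappa\ell$ & $\kappa^{0.5}\ell$\\
this paper (tight) & constant, drawn once & $\min\{\eps^{-4},\kappa\ell\}$ & $\min\{\eps^{-2}\ell^{0.5},\kappa^{0.5}\ell\}$\\
\hline
\cite{MSWW26} & redrawn at every step & $\ell$ & $\ell$\\
\hline
\end{tabular}}
\end{center}

\section{Convergence of ideal HMC with a typical step-size}\label{sec:upper}

This section proves Theorem~\ref{thm:main}. For a Gaussian target, a mode of frequency $\omega$ is damped by the factor $\cos^N(\omega T)$. It survives only if $\omega T$ is within about $1/\sqrt N$ of a multiple of $\pi$. We show that an arbitrary admissible target is dominated by a superposition of such modes, with weights that do not depend on $T$.

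Let $\cH$ be the complex Hilbert space $L_2(\rho\otimes N(0,I))$. We regard $L_2(\rho)$ as the subspace of functions that do not depend on $v$. The orthogonal projection $\Pi$ onto this subspace averages over $v$. Let $\Phi_t$ be the flow of \eqref{eq:ODE}. It is continuous and measure preserving, so $U_tG=G\circ\Phi_t$ is a strongly continuous unitary group on $\cH$. By Stone's theorem, $U_t=e^{itA}$ for a self-adjoint operator $A$. Each $G\in\cH$ has a spectral measure $\sigma_G$ on $\R$, of total mass $\norm{G}^2$, such that
\[
 \norm{h(A)G}^2=\int|h(\omega)|^2\,\sigma_G(\dif\omega)
\]
for Borel functions $h$.

For $w\in L_2(\rho)$ we have $P_Tw=\Pi U_Tw$. The position reached from $(x,v)$ at time $-T$ is the position reached from $(x,-v)$ at time $T$. Since $N(0,I)$ is symmetric, we also have $P_Tw=\Pi U_{-T}w$, and therefore
\begin{equation}\label{eq:cos}
 P_Tw=\Pi\cos(TA)w.
\end{equation}
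The operators $\Pi$ and $A$ do not commute, so \eqref{eq:cos} gives no formula for $P_T^N$. The following inequality takes the place of one.

\begin{lemma}[Resonance bound]\label{lem:resonance}
Let $\phi:[-1,1]\to\mathbb C$ be continuous and satisfy
\begin{equation}\label{eq:phi}
 |\phi(p)|^2\left(1+N(1-p^2)\right)\le B\qquad\text{for all }p\in[-1,1].
\end{equation}
Then for every $T\ge0$ and $G\in\cH$,
\[
 \norm{\phi(P_T)\Pi G}^2\le B\int\frac{\sigma_G(\dif\omega)}{1+N\sin^2(\omega T)}.
\]
\end{lemma}

\begin{proof}
The operator $W=(I+N\sin^2(TA))^{1/2}$ is bounded, self-adjoint and invertible on $\cH$. For $w\in L_2(\rho)$, \eqref{eq:cos} gives $\norm{\cos(TA)w}\ge\norm{P_Tw}$. Hence
\[
 \norm{Ww}^2=\norm{w}^2+N\left(\norm{w}^2-\norm{\cos(TA)w}^2\right)
 \le\ip{w}{\left(I+N(I-P_T^2)\right)w}.
\]
Take $w=\phi(P_T)^*z$, where $z$ is a unit vector in $L_2(\rho)$. By \eqref{eq:phi} and the spectral theorem for $P_T$, the right side is at most $B$. Since $\Pi w=w$, we obtain
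\[
 \left|\ip{\phi(P_T)\Pi G}{z}\right|=\left|\ip{G}{w}\right|=\left|\ip{W^{-1}G}{Ww}\right|\le\sqrt B\,\norm{W^{-1}G}.
\]
The integral in the statement equals $\norm{W^{-1}G}^2$, so it remains to take the supremum over $z$.
\end{proof}

For $\omega\ne0$, the function $T\mapsto(1+N\sin^2(\omega T))^{-1}$ has period $\pi/|\omega|$, and its mean over a period is $1/\sqrt{N+1}$. An interval $J$ is covered by at most $|J||\omega|/\pi+1$ periods. Thus
\begin{equation}\label{eq:average}
 \frac1{|J|}\int_J\frac{\dif T}{1+N\sin^2(\omega T)}\le\frac1{\sqrt{N+1}}\left(1+\frac{\pi}{|\omega||J|}\right).
\end{equation}

The frequency $\omega=0$ resonates with every step-size, and $\sigma_g$ usually has an atom there because energy is conserved. So we cannot apply the lemma with $G=g$. However, we are free to use any $G$ with $\Pi G=g$, and convexity provides one with little mass at low frequencies.

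\begin{claim}[Lifting]\label{claim:lift}
Every $u\in D(\cL)$ belongs to the domain of $A^2$, and
\[
 \Pi A^2u=\cL u,\qquad \norm{A^2u}^2\le3\norm{\cL u}^2.
\]
\end{claim}

We prove the claim in Section~\ref{sec:lift}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g=\dif\nu/\dif\rho-1$. Since $g$ has mean zero, there is $u\in D(\cL)$ with $\cL u=g$ and $\ip{u}{\cL u}\le\norm{g}^2/\lambda$. Put $G=A^2u$. By Claim~\ref{claim:lift},
\[
 \Pi G=g,\qquad\norm{G}^2\le3\norm{g}^2,\qquad\norm{Au}^2=\ip{u}{\Pi A^2u}\le\norm{g}^2/\lambda.
\]
The measure $\sigma_G(\dif\omega)=\omega^4\sigma_u(\dif\omega)$ has no atom at zero. The Cauchy--Schwarz inequality gives
\[
 \int\frac{\sigma_G(\dif\omega)}{|\omega|}=\int|\omega|^3\sigma_u(\dif\omega)\le\norm{Au}\norm{A^2u}\le\sqrt{3/\lambda}\,\norm{g}^2.
\]
The function $\phi(p)=p^N$ satisfies \eqref{eq:phi} with $B=1$, because $p^{2N}\le e^{-N(1-p^2)}$. Lemma~\ref{lem:resonance} therefore shows that, for every $T$,
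\[
 \norm{P_T^Ng}^2\le\int\frac{\sigma_G(\dif\omega)}{1+N\sin^2(\omega T)}.
\]
The measure $\sigma_G$ does not depend on $T$. Averaging with \eqref{eq:average}, we get
\[
 \Exp\norm{P_T^Ng}^2\le\frac{1}{\sqrt{N+1}}\left(3+\frac{\sqrt3\,\pi}{|J|\sqrt\lambda}\right)\norm{g}^2.
\]
Since $|J|\sqrt\lambda\ge1$ and $3+\sqrt3\,\pi<9$, this is the desired bound.
\end{proof}

\subsection{Proof of Claim~\ref{claim:lift}}\label{sec:lift}

The computation is familiar from hypocoercivity \cite{DMS15,CLW23,EL}. We give it in full because our $f$ need not be twice differentiable.

\begin{proof}[Proof of Claim~\ref{claim:lift}]
First let $u\in C_c^\infty(\R^d)$ be real. The functions
\[
 F_1(x,v)=\ip{v}{\grad u(x)},\qquad F_2(x,v)=v^{\top}\grad^2u(x)v-\ip{\grad f(x)}{\grad u(x)}
\]
belong to $\cH$. Differentiation along \eqref{eq:ODE} gives
\[
 U_tu-u=\int_0^tU_sF_1\,\dif s,\qquad U_tF_1-F_1=\int_0^tU_sF_2\,\dif s.
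\]
By strong continuity, $iAu=F_1$ and $iAF_1=F_2$. Hence
\[
 A^2u=-F_2=\cL u-\left(v^\top\grad^2u\,v-\Delta u\right).
\]
For fixed $x$, the term in parentheses has mean zero and variance $2\norm{\grad^2u(x)}_F^2$, where $\norm{\cdot}_F$ is the Frobenius norm. So $\Pi A^2u=\cL u$, and
\begin{equation}\label{eq:A2}
 \norm{A^2u}^2=\norm{\cL u}^2+2\int\norm{\grad^2u}_F^2\dif\rho.
\end{equation}

Since $\grad f$ is locally Lipschitz, $\cL u$ is Lipschitz with compact support. Almost everywhere, $\grad^2f$ exists, is positive semidefinite, and satisfies $\partial_j\cL u=\cL\partial_ju+(\grad^2f\,\grad u)_j$. Two integrations by parts give Bochner's formula:
\[
 \norm{\cL u}^2=\int\ip{\grad\cL u}{\grad u}\dif\rho
 =\int\norm{\grad^2u}_F^2\dif\rho+\int\grad u^\top\grad^2f\,\grad u\,\dif\rho.
\]
The last integral is nonnegative, so \eqref{eq:A2} yields $\norm{A^2u}^2\le3\norm{\cL u}^2$. For complex $u$, apply this to the real and imaginary parts.

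For a general $u\in D(\cL)$, choose $u_k\in C_c^\infty(\R^d)$ with $u_k\to u$ and $\cL u_k\to\cL u$. The inequality just proved shows that $A^2u_k$ is a Cauchy sequence. As $A^2$ is closed, $u$ lies in its domain and $A^2u_k\to A^2u$. Both assertions pass to the limit.
\end{proof}

\section{Lower bounds for ideal HMC}\label{sec:lower}

We now prove Theorems~\ref{thm:lower} and \ref{thm:harmonic}. After replacing $f(x)$ by $f(x/\sqrt\mu)$ and $T$ by $\sqrt\mu\,T$, we may assume that $\mu=1$.

Both proofs use a function $f(x)=\frac12\sum_j\omega_j^2x_j^2$ with frequencies $\omega_j\in[1,\sqrt\kappa]$. In the coordinates $\xi_j=\omega_jx_j$ the target is $N(0,I)$, and a step of size $T$ is the map
\begin{equation}\label{eq:gauss}
 \xi_j\mapsto\xi_j\cos(\omega_jT)+v_j\sin(\omega_jT).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $a$ be a unit vector and let $\nu=N(a,I)$ in the coordinates $\xi$. Then $\chi^2(\nu)\le2$. If steps of sizes $T_1,\dots,T_N$ bring $\nu$ within total variation distance $\eps$ of the target, then
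\[
 S:=\sum_ja_j^2\prod_{n=1}^N\cos^2(\omega_jT_n)\le9\eps^2.
\]
\end{lemma}

\begin{proof}
We have $\chi^2(\nu)=e^{\norm{a}^2}-1=e-1$. By \eqref{eq:gauss}, the final distribution is $N(b,I)$ with $\norm{b}^2=S\le1$. Its total variation distance from $N(0,I)$ is the standard Gaussian measure of $[-\sqrt S/2,\sqrt S/2]$. This is at least $\sqrt S/3$, since the Gaussian density exceeds $1/3$ on $[-1/2,1/2]$.
\end{proof}

We need two more facts. The first is Dirichlet's theorem: for every real $\alpha$ and integer $Q\ge1$, there is an integer $1\le q\le Q$ with $\mathrm{dist}(q\alpha,\Z)\le1/Q$. The second is $\cos\theta\ge e^{-\theta^2}$ for $0\le\theta\le\pi/3$, which follows from $\tan\theta\le2\theta$ on that range. It implies that
\begin{equation}\label{eq:near}
 \mathrm{dist}(\omega T/\pi,\Z)\le\delta\le\tfrac13
 \quad\Longrightarrow\quad
 \cos^{2N}(\omega T)\ge e^{-2\pi^2\delta^2N}.
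\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We put half of the initial displacement on the lowest frequency and spread the rest over a fine grid. Let
\[
 r=\lfloor\sqrt\kappa\rfloor-1,\qquad Q=\left\lfloor\frac1{100\eps^2}\right\rfloor,\qquad K=Q!,\qquad d=rK.
\]
Then $r\ge\max\{3,\sqrt\kappa/2\}$ and $Q\ge4$. For $0\le j<d$, set $\omega_j=1+j/K$. Set $a_0^2=\frac12+\frac1{2d}$, and $a_j^2=\frac1{2d}$ for $j\ge1$. Let $\nu$ be as in Lemma~\ref{lem:gauss}, and suppose that $\TV(\nu P_T^N,\rho)\le\eps$. Then $S\le9\eps^2$, and the term $j=0$ alone gives
\begin{equation}\label{eq:lowest}
 \cos^{2N}(T)\le18\eps^2\le\eps.
\end{equation}

Put $\alpha=T/(\pi K)$, so that $\omega_jT/\pi=(K+j)\alpha$. Choose $1\le q\le Q$ and $\beta$ with $q\alpha\in\beta+\Z$ and $|\beta|\le1/Q$. Since $q$ divides $K$, the number $M=d/q$ is an integer. There are two cases.

\medskip
\noindent\emph{Case 1: $M|\beta|\le1$.} We have $T/\pi=(K/q)\,q\alpha$, so $\mathrm{dist}(T/\pi,\Z)\le K|\beta|/q\le1/r$. From \eqref{eq:near} and \eqref{eq:lowest} we get
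\[
 N\ge\frac{r^2}{2\pi^2}\log(1/\eps)=\Omega(\kappa\log(1/\eps)).
\]

\noindent\emph{Case 2: $M|\beta|>1$.} Fix a residue class of indices $j$ modulo $q$. Up to integers, its $M$ phases $(K+j)\alpha$ form an arithmetic progression $y_1<\dots<y_M$ with difference $|\beta|$. The intervals $[y_n,y_n+|\beta|)$ tile an interval of length $M|\beta|>1$. The part of this interval that lies in $E=\Z+[0,1/Q]$ has measure at least
\[
 \frac{\lfloor M|\beta|\rfloor}{Q}\ge\frac{M|\beta|}{2Q}.
\]
So at least $M/(2Q)$ tiles meet $E$. The left endpoint of such a tile is within $1/Q$ of an integer, because $|\beta|\le1/Q$. Summing over the residue classes, we find at least $d/(2Q)$ indices $j$ with $\mathrm{dist}(\omega_jT/\pi,\Z)\le1/Q$. By \eqref{eq:near},
\[
 9\eps^2\ge S\ge\frac1{4Q}\,e^{-2\pi^2N/Q^2}.
\]
As $36Q\eps^2\le0.36<1/e$, this forces $N\ge Q^2/(2\pi^2)=\Omega(\eps^{-4})$.

\medskip
In both cases $N=\Omega(N_*)$. It remains to bound $NT$. If $T\le1$, then \eqref{eq:lowest} and $\cos T\ge e^{-T^2}$ give $NT^2\ge\frac12\log(1/\eps)$. If $T>1$, then $NT^2\ge N=\Omega(\log(1/\eps))$, because $N_*\ge\log(1/\eps)$. Either way, $(NT)^2=N\cdot NT^2=\Omega(N_*\log(1/\eps))$.
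\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
Here $\omega_j=j$ for $1\le j\le d$. For part 1 we use the Fej\'er kernel
\[
 F(\theta)=1+2\sum_{j=1}^d\left(1-\frac j{d+1}\right)\cos(j\theta),
\]
which is nonnegative and has $F(0)=d+1$. Apply Lemma~\ref{lem:gauss} with $a_j^2=\frac2d\big(1-\frac j{d+1}\big)$; these weights sum to one. Suppose that the sequence uses the step-size $t_m$ exactly $n_m\ge0$ times, where $n_1+\dots+n_k=N$. Let $X_1,\dots,X_k$ be independent, with $X_m$ a sum of $2n_m$ independent uniform signs, and let $X=\sum_mt_mX_m$. Then $\Exp\cos(jX)=\prod_m\cos^{2n_m}(jt_m)$, and so
\[
 1+dS=\Exp F(X)\ge(d+1)\prod_{m=1}^k\Pr[X_m=0].
\]
Moreover, $\Pr[X_m=0]=\binom{2n_m}{n_m}4^{-n_m}\ge(1+4n_m)^{-1/2}$. If the sequence reaches total variation distance $\eps$, then the AM--GM inequality and $d+1\ge\eps^{-2}$ give
\[
 \left(1+\frac{4N}k\right)^{-k/2}\le\frac1{d+1}+S\le10\eps^2.
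\]
We have $(10\eps^2)^{-2/k}\ge\eps^{-2/k}\ge e^2>2$. Therefore
\[
 \frac{4N}k\ge\frac12(10\eps^2)^{-2/k}\ge\frac{\eps^{-4/k}}{200}.
\]

For part 2, Dirichlet's theorem gives an index $1\le j\le d$ with $\sin^2(jT)\le\pi^2/d^2$. By \eqref{eq:gauss}, $\xi_j$ is an eigenfunction of $P_T$ with eigenvalue $\cos(jT)$. Since $1-|\cos(jT)|\le\sin^2(jT)$, the relaxation time is at least $d^2/\pi^2=\Omega(\kappa)$. If the chain starts at the origin, then after $N$ steps $\xi_j$ is a centered Gaussian with variance $1-\cos^{2N}(jT)\le\pi^2N/d^2$. For $N\le d^2/(100\pi^2)$, the event $|\xi_j|\le1/5$ has probability at least $0.95$ under the chain and at most $0.16$ under the target. The total variation distance then exceeds $1/2$.
\end{proof}

\section{Convergence rate for step-sizes of any scale}\label{sec:langevin}

In this section we prove Theorem~\ref{thm:langevin} and Corollary~\ref{cor:optimal}. Throughout, $T$ is uniform on $[\tau,2\tau]$. We express the difference between HMC and Langevin dynamics through functions of $TA$ that vanish at zero. For these, the resonance bound can be averaged without any assumption on low frequencies. Since $P_T$ is strongly continuous in $T$, all vectors below depend continuously on $T$.

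\begin{lemma}\label{lem:multiplier}
Let $h:\R\to\R$ be continuous with $|h(\theta)|\le\min\{1,|\theta|\}$. Let $\phi_T(p)$ be continuous in $(T,p)$ and satisfy \eqref{eq:phi} with the same $B$ for all $T\in[\tau,2\tau]$. Then for every fixed $G\in\cH$,
\[
 \Exp\norm{\phi_T(P_T)\,\Pi\,h(TA)G}^2\le\frac{5B}{\sqrt N}\norm{G}^2.
\]
\end{lemma}

\begin{proof}
The vector $h(TA)G$ has spectral measure $h(\omega T)^2\sigma_G(\dif\omega)$. By Lemma~\ref{lem:resonance}, it is enough to show that for every $\omega$,
\[
 \Exp\,\frac{h(\omega T)^2}{1+N\sin^2(\omega T)}\le\frac5{\sqrt N}.
\]
If $|\omega|\tau\ge\pi/4$, this follows from $|h|\le1$ and \eqref{eq:average}. Otherwise $|\omega T|\le\pi/2$, so $|h(\omega T)|\le|\omega T|\le\frac\pi2|\sin(\omega T)|$. The fraction is then at most $\pi^2/(4N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
We may assume that $\norm{g}=1$. Define
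\[
 t=\frac{NT^2}2,\qquad\cL_T=\frac2{T^2}(I-P_T).
\]
The operator $\cL_T$ is bounded and nonnegative, and $e^{-t\cL_T}=e^{-N(I-P_T)}$. We compare both $P_T^Ng$ and $e^{-t\cL}g$ with $e^{-t\cL_T}g$.

\medskip
\noindent\emph{Step 1: from $P_T^N$ to $e^{-t\cL_T}$.} Let $h(\theta)=(1-\cos\theta)/2$ and
\[
 \phi(p)=\frac{2\left(p^N-e^{-N(1-p)}\right)}{1-p},\qquad\phi(1)=0.
\]
By \eqref{eq:cos}, $\Pi h(TA)g=\frac12(I-P_T)g$, and so
\[
 P_T^Ng-e^{-t\cL_T}g=\phi(P_T)\,\Pi\,h(TA)g.
\]
We check that \eqref{eq:phi} holds with an absolute constant $B$. If $p=1-y\in[0,1]$, then $0\le e^{-y}-p\le y^2/2$, and hence $0\le e^{-Ny}-p^N\le Ne^{-(N-1)y}y^2/2$. This gives $|\phi(p)|\le Nye^{1-Ny}$. The left side of \eqref{eq:phi} is then at most $(Ny)^2e^{2-2Ny}(1+2Ny)$, which is a bounded function of $Ny\ge0$. If $p\in[-1,0]$, then $|\phi(p)|^2\le8(p^{2N}+e^{-2N})$, and the left side of \eqref{eq:phi} is at most $16$. Lemma~\ref{lem:multiplier} now gives
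\begin{equation}\label{eq:step1}
 \Exp\norm{P_T^Ng-e^{-t\cL_T}g}^2=O(N^{-1/2}).
\end{equation}

\noindent\emph{Step 2: comparing the resolvents.} Put $b=1/(N\tau^2)$ and consider the contour
\[
 \zeta(s)=b\,(|s|-1+is),\qquad s\in\R,
\]
which does not depend on $T$. For real $z\ge0$,
\begin{equation}\label{eq:distance}
 |z-\zeta(s)|^2=(z+b-b|s|)^2+b^2s^2\ge\tfrac12(z+b)^2.
\end{equation}
Fix $s$, write $\zeta=\zeta(s)$, and let $u=(\cL-\zeta)^{-1}g$ and $G=A^2u$. By \eqref{eq:distance} we have $\norm{\cL u}^2\le2$, so Claim~\ref{claim:lift} gives $\norm{G}^2\le6$. Note that $G$ does not depend on $T$.

This time take $h(\theta)=1-2(1-\cos\theta)/\theta^2$, with $h(0)=0$. Then $0\le h(\theta)\le\min\{1,\theta^2/12\}\le\min\{1,|\theta|\}$. By Claim~\ref{claim:lift} and \eqref{eq:cos},
\[
 (\cL-\cL_T)u=\Pi\left(A^2-\frac2{T^2}\big(I-\cos(TA)\big)\right)u=\Pi\,h(TA)G.
\]
It follows that
\[
 R_s:=b\left((\cL_T-\zeta)^{-1}g-(\cL-\zeta)^{-1}g\right)
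 =b\,(\cL_T-\zeta)^{-1}(\cL-\cL_T)u
 =\phi_T(P_T)\,\Pi\,h(TA)G,
\]
where $\phi_T(p)=b/(z-\zeta)$ with $z=2(1-p)/T^2$. Put $y=N(1-p)/2$. Since $T\le2\tau$, we have $z/b\ge y$, so \eqref{eq:distance} gives $|\phi_T(p)|^2\le2/(1+y)^2$. Also $1+N(1-p^2)\le1+4y$. Thus \eqref{eq:phi} holds with $B=8$, and Lemma~\ref{lem:multiplier} yields
\begin{equation}\label{eq:step2}
 \Exp\norm{R_s}^2\le\frac{240}{\sqrt N}\qquad\text{for every }s\in\R.
\end{equation}

\noindent\emph{Step 3: from $e^{-t\cL_T}$ to $e^{-t\cL}$.} The contour runs clockwise around $[0,\infty)$. For $z\ge0$, Cauchy's formula gives
\[
 e^{-tz}=\frac1{2\pi i}\int_\R\frac{e^{-t\zeta(s)}}{z-\zeta(s)}\,\zeta'(s)\,\dif s.
\]
We have $|\zeta'(s)|=\sqrt2\,b$ for $s\neq0$. Since $tb=T^2/(2\tau^2)\in[1/2,2]$, we also have $|e^{-t\zeta(s)}|\le e^{2-|s|/2}$. Together with \eqref{eq:distance}, this shows that the integral converges absolutely and uniformly in $z\ge0$. By the spectral theorem we may substitute $\cL_T$ or $\cL$ for $z$. Subtracting the two formulas, we obtain
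\[
 \norm{e^{-t\cL_T}g-e^{-t\cL}g}\le\frac{\sqrt2}{2\pi}\int_\R e^{2-|s|/2}\norm{R_s}\dif s.
\]
Minkowski's integral inequality and \eqref{eq:step2} give $\Exp\norm{e^{-t\cL_T}g-e^{-t\cL}g}^2=O(N^{-1/2})$. Combined with \eqref{eq:step1}, this proves the first assertion. The second follows because $\norm{e^{-t\cL}g}^2\le e^{-\lambda N\tau^2}\norm{g}^2$ when $g$ has mean zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
If $N_*=\kappa\log(1/\eps)$, take $T=1/(2\sqrt L)$ and apply Theorem~\ref{thm:CV}. Then $N=O(N_*)$ and $NT=O(\sqrt{\kappa/\mu}\,\log(1/\eps))$, as required.

If $N_*=\eps^{-4}$, let $C$ be the constant of Theorem~\ref{thm:langevin}, and take
\[
 N=\left\lceil(400C)^2\eps^{-4}\right\rceil,\qquad\tau=\sqrt{\frac{2\log(2/\eps)}{\mu N}},
\]
with $T$ uniform on $[\tau,2\tau]$. Let $g=\dif\nu/\dif\rho-1$. Since $\lambda\ge\mu$, we always have $\|e^{-NT^2\cL/2}g\|\le\frac\eps2\norm{g}$. By Markov's inequality, with probability at least $0.99$,
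\[
 \norm{P_T^Ng-e^{-NT^2\cL/2}g}^2\le\frac{100C}{\sqrt N}\norm{g}^2\le\frac{\eps^2}4\norm{g}^2.
\]
On this event $\norm{P_T^Ng}\le\eps\norm{g}$. Finally, $NT\le2N\tau=O\big(\sqrt{N_*\log(1/\eps)/\mu}\big)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AGS22} S.~Apers, S.~Gribling, and D.~Szil\'agyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771, 2022.

\bibitem{B99} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27, 1999.

\bibitem{B26} N.~Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.

\bibitem{BS17} N.~Bou-Rabee and J.~M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 27, 2017.

\bibitem{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

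\bibitem{CLW23} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.

\bibitem{CV19} Z.~Chen and S.~S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.

\bibitem{C68} P.~R. Chernoff. Note on product formulas for operator semigroups. \emph{J. Funct. Anal.}, 2, 1968.

\bibitem{DMS15} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem{DKPR87} S.~Duane, A.~D. Kennedy, B.~J. Pendleton, and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195, 1987.

\bibitem{DGKSV23} A.~Durmus, S.~Gruffaz, M.~Kailas, E.~Saksman, and M.~Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.

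\bibitem{EL} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, published online 2024.

\bibitem{IT01} T.~Ichinose and H.~Tamura. The norm convergence of the Trotter--Kato product formula with error bound. \emph{Comm. Math. Phys.}, 217, 2001.

\bibitem{J23} Q.~Jiang. On the dissipation of ideal Hamiltonian Monte Carlo sampler. \emph{Stat}, 12, 2023.

\bibitem{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

\bibitem{LSV18} Y.~T. Lee, Z.~Song, and S.~S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.

\bibitem{LW22} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 32, 2022.

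\bibitem{M89} P.~B. Mackenzie. An improved hybrid Monte Carlo method. \emph{Phys. Lett. B}, 226, 1989.

\bibitem{MS17} O.~Mangoubi and A.~Smith. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114, 2017.

\bibitem{MSWW26} S.~Mitra, V.~Srinivasan, X.~Wang, and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem{M24} P.~Monmarch\'e. An entropic approach for Hamiltonian Monte Carlo: the idealized case. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{WW22} J.-K. Wang and A.~Wibisono. Accelerating Hamiltonian Monte Carlo via Chebyshev integration time. arXiv:2207.02189, 2022.

\bibitem{W85} N.~Wielens. The essential self-adjointness of generalized Schr\"odinger operators. \emph{J. Funct. Anal.}, 61, 1985.

\end{thebibliography}

\end{document}
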